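# A Dimension-Free Large-Deviation Analysis of the Learning of Markov Tree Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Anandkumar, Tong and Willsky found the error exponent of the Chow–Liu algorithm for a fixed number of nodes $d$. This exponent does not determine how many samples are needed to learn a large tree. We prove a version of Sanov's theorem for Markov trees that remains valid when $d$ is exponential in the sample size. In it, the information projection is replaced by the value of a game in which one player hides an error and the other inspects a bounded number of nodes. We deduce the sample complexity of Chow–Liu, including its leading constant, at every polynomially small error level and for every tree distribution whose edge marginals are bounded below. Degrees may be unbounded and edges arbitrarily weak. In the very noisy regime we obtain a closed form for every tree, and find that the star is the easiest shape to learn and the chain the hardest. Finally, for symmetric channels on a uniformly random tree, we determine the reliability function and the capacity of structure learning over all estimators, with a strong converse.

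**Index Terms.** Capacity, Chow–Liu algorithm, high-dimensional structure learning, reliability function, Sanov's theorem.

## I. Introduction

The Chow–Liu algorithm [2] learns a Markov tree by computing a maximum-weight spanning tree (MWST) for the empirical mutual informations. Tan, Anandkumar, Tong and Willsky [1] showed that, for a fixed distribution $P$, its error probability decays as $\exp(-nK_P)$ in the number of samples $n$. The exponent $K_P$ is the rate of the single cheapest *crossover*, in which a non-edge overtakes an edge on its path.

Trees are most useful when $d$ is much larger than $n$, and the natural scale is then $n\asymp\log d$. On this scale there are exponentially many crossovers, so the cheapest one need not dominate. They are also strongly dependent, so the union bound can be wrong by a power of $d$. The bounds of [1] differ by a factor of about $d^3$.

We therefore ask three questions. What replaces $K_P$ when $d$ grows? How does the shape of the tree affect the number of samples? How many samples does the best estimator need?

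### A. Main Contributions

First, we prove a Sanov theorem that holds in every dimension (Theorem 3). It applies to every Markov tree and every union of events that each involve the type of a few nodes. The exponent of a set $\mathcal F$ of distributions is
$$\Phi_m(n;\mathcal F)=\inf_{\mu\text{ on }\mathcal F}\ \max_{|S|\le m}\ \log \mathbb E_{Q\sim\mu}\exp\big(nD(Q_S\|P_S)\big),$$
where the constant $m$ does not depend on $P$, $d$ or $n$.

Second, we show that this quantity governs the Chow–Liu error event $\mathcal A_n$:
$$\big|-\log\mathbb P(\mathcal A_n)-\Phi_m\big|\le\epsilon(\Phi_m+\log d)+C$$
uniformly in $d$, $n$, the shape of the tree and the weakness of its edges (Theorem 4). This gives the leading constant of the sample complexity for each individual distribution (Corollary 5). The exponent of [1] is the special case of fixed $d$.

Third, we evaluate the exponent for all trees in the very noisy regime (Theorem 8). Suppose every edge carries mutual information $I$. The error becomes polynomially small at $4\log d/I$ samples for the star and at $(1+\sqrt2)^2\log d/I$ samples for the chain. Every other tree lies between these two.

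Fourth, we solve the $d^{d-2}$-ary testing problem among all trees, discussed in [1, Sec. V-D], for a symmetric channel and the uniform prior. We find the optimal exponent at every rate $R=(\log d)/n$, and the rate above which every estimator fails (Theorem 10). In the very noisy limit Chow–Liu attains this optimum without knowing the channel.

### B. Related Work

The closest earlier work is [1] and its refinement by Tandon, Tan and Zhu [5], who found exact asymptotics for homogeneous Ising trees. Both keep $d$ fixed. So does [3], where the star is found to be the hardest Gaussian tree and the chain the easiest. For growing $d$, the results of [4], [6], [7], [8] bound the sample complexity of learning the structure or the distribution, but do not identify the leading constant.

Planted spanning trees [9], [10] and planted Hamiltonian cycles [11] have been studied with independent edge weights. Our weights are computed from shared samples, and their dependence is the main difficulty.

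Several of our tools have precedents. Expressing a probability on a tree through an optimized second moment is an idea of Lyons [12]. Our strategies resemble the spread measures of threshold theory [15], where constant or logarithmic factors are lost. Formulas in which every sub-pattern imposes its own constraint occur in sequence matching [13], [14]. The decomposition in Appendix A is of the kind used for path queries in trees [16].

### C. Paper Outline

Section II fixes the model. Section III proves the Sanov theorem, and Section IV applies it to Chow–Liu. Section V treats the very noisy regime, Section VI optimal estimators, and Section VII non-tree distributions. Section VIII lists open problems. The longer proofs are in the appendices.

## II. System Model and Problem Statement

### A. Graphical Models

Let $\mathcal X$ have $k\ge2$ letters, and let $\mathcal V=\{1,\dots,d\}$ with $d\ge3$. Logarithms are natural. The true distribution $P$ on $\mathcal X^d$ factorizes on a spanning tree $T$, and $I(P_e)>0$ for each edge $e$. For a distribution $Q$ and a set $S\subset\mathcal V$, write $Q_S$ for the marginal and
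$$D_S(Q):=D(Q_S\|P_S).$$

We call $P$ *$\alpha$-positive* if $P_e(x,y)\ge\alpha$ for all edges $e$ and letters $x,y$. Revealing the nodes of $S$ in order of distance from a root then gives
$$P_S(x_S)\ge\alpha^{|S|}.\tag{1}$$
This condition places no lower bound on $I(P_e)$.

### B. Problem Statement

We observe $n$ i.i.d. samples from $P$, with type $\widehat P$. A *crossover* is a pair $(e,e')$ in which $e'$ is a non-edge and $e$ is an edge on its path. There are at most $d^3$ crossovers. Put
$$\mathcal F_T:=\{Q: I(Q_e)\le I(Q_{e'})\text{ for some crossover }(e,e')\}.$$
The error event $\mathcal A_n:=\{\widehat P\in\mathcal F_T\}$ says that $T$ is not the unique MWST. Thus ties count as errors. We seek $-\log\mathbb P(\mathcal A_n)$ uniformly in $P$, $d$ and $n$.

We use three standard facts.

- *Types* [18]. There are at most $(n+1)^{k^{|S|}}$ types on $S$. Each type $Q_S$ has probability between $(n+1)^{-k^{|S|}}e^{-nD_S(Q)}$ and $e^{-nD_S(Q)}$.
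- *Agrawal's inequality* [17, Thm. I.3]. For $0<\eta<1$,
$$\mathbb E\exp\big((1-\eta)nD_S(\widehat P)\big)\le\eta^{-k^{|S|}}.\tag{2}$$
- *McDiarmid's inequality* [19]. Suppose that changing one sample changes a statistic by at most $c/n$. Then a deviation of $t$ from its mean, in a given direction, has probability at most $e^{-2nt^2/c^2}$.

## III. Sanov's Theorem in High Dimension

A set $\mathcal F$ of distributions is *$r$-local* if $\mathcal F=\bigcup_\tau\{Q:Q_\tau\in F_\tau\}$, where $\tau$ ranges over nonempty sets of at most $r$ nodes. Let $\mathcal F^\gamma$ be the set obtained by enlarging each $F_\tau$ by $\gamma$ in $\ell_1$ distance. The set $\mathcal F_T$ is $4$-local.

**Definition 1 (Inspection Exponent).** A *strategy* is a finitely supported probability measure $\mu$ on $\mathcal F$. Its *value* at $t\ge0$ is
$$\max_{|S|\le m}\ \log\mathbb E_{Q\sim\mu}\,e^{tD_S(Q)}.$$
The *inspection exponent* $\Phi_m(t;\mathcal F)$ is the infimum of the values of all strategies.

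One player chooses a random bad distribution $Q$. The other knows $\mu$ but not $Q$, and chooses $m$ nodes on which to look for a departure from $P$. If $m\ge d$, nothing can be hidden, and $\Phi_m(t;\mathcal F)=t\inf_{\mathcal F}D(Q\|P)$ is Sanov's exponent. If $d$ is large, the first player gains by randomizing the location of the error.

The next lemma is the only structural property of trees that we need in this section.

**Lemma 1 (Few Separators).** For each $r$ and $\epsilon>0$ there are constants $m_0,C_0$ with the following property. In any tree with at most $d$ nodes, one can attach to each nonempty set $\tau$ of at most $r$ nodes

- a set $B(\tau)\supset\tau$ of at most $m_0$ nodes, and
- a family $\mathcal S(\tau)$ of at most $C_0d^\epsilon$ sets of nodes,

so that, for all $\tau,\tau'$, some $S\in\mathcal S(\tau')$ is contained in $B(\tau)$ and meets every path from $B(\tau)$ to $B(\tau')$.

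*Proof:* (Sketch) Cut the tree recursively, in boundedly many rounds, into pieces that have at most two neighbors. Let $B(\tau)$ collect $\tau$ and the neighbors of all pieces that meet $\tau$. See Appendix A. ∎

Write $\mathbf x_S$ for the $n$ samples restricted to $S$.

**Lemma 2 (Second Moment).** Let $\mathcal A$ be an event, and let $\omega$ be an auxiliary random index with finitely many values. Suppose each $\omega$ comes with a set $\tau_\omega$ and a function $L_\omega\ge0$ of $\mathbf x_{B(\tau_\omega)}$ that vanishes outside $\mathcal A$ and satisfies $\frac12\le\mathbb EL_\omega\le1$. Suppose also that
$$\mathbb E[L_\omega\mid\mathbf x_S]\le h_\omega(S)\ \text{ for } S\subset B(\tau_\omega),\qquad \mathbb E_\omega\big[h_\omega(S)\mathbb 1\{S\subset B(\tau_\omega)\}\big]\le H\ \text{ for every } S.$$
Then $\mathbb P(\mathcal A)\ge(4C_0d^\epsilon H)^{-1}$.

*Proof:* Given $\omega,\omega'$, take $S\in\mathcal S(\tau_{\omega'})$ from Lemma 1. By the Markov property, $L_\omega$ and $L_{\omega'}$ are independent given $\mathbf x_S$. Hence $\mathbb E[L_\omega L_{\omega'}]\le h_\omega(S)$.

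Fix $\omega'$, bound this by the sum over all $S\in\mathcal S(\tau_{\omega'})$ contained in $B(\tau_\omega)$, and average over $\omega$. For $L:=\mathbb E_\omega L_\omega$ this gives $\mathbb EL^2\le C_0d^\epsilon H$. Finally, $\mathbb P(\mathcal A)\ge(\mathbb EL)^2/\mathbb EL^2$. ∎

**Theorem 3 (Dimension-Free Sanov Theorem).** Let $m\ge m_0(r,\epsilon)$. There is $C=C(r,\epsilon,m,k)$ such that, for all $d,n$, every tree distribution $P$ and every $r$-local set $\mathcal F$,
$$\mathbb P(\widehat P\in\mathcal F)\le(n+1)^{C}e^{-\Phi_m(n;\mathcal F)},\qquad \mathbb P(\widehat P\in\mathcal F^{C/n})\ge d^{-\epsilon}(n+1)^{-C}e^{-\Phi_m(n;\mathcal F)}.$$
No positivity is assumed.

*Proof:* For the upper bound, let $\mu$ be the law of $\widehat P$ given $\widehat P\in\mathcal F$. Summing over types gives $\mathbb E_\mu e^{nD_S(Q)}\le(n+1)^{k^m}/\mathbb P(\widehat P\in\mathcal F)$ whenever $|S|\le m$.

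For the lower bound, assume $\Phi_m<\infty$ and take a strategy of value at most $\Phi_m+1$. For $Q$ in its support, choose $\tau$ with $Q_\tau\in F_\tau$, and put $B=B(\tau)$. Round each entry of $Q_B$ down to a multiple of $1/n$, and give the remaining mass to the most likely atom of $P_B$. The result is a type $Q'$ with $\|Q'-Q_B\|_1\le2k^m/n$.

That atom has probability at least $k^{-m}$. Hence, on each $S\subset B$, rounding raises the cross-entropy against $P_S$ by at most $O(1/n)$. It changes the entropy by $O(\log(n+1)/n)$. Therefore $nD_S(Q')\le nD_S(Q)+O(\log(n+1))$.

Let $L_Q=\mathbb 1\{\widehat P_B=Q'\}/\mathbb P(\widehat P_B=Q')$. By exchangeability of the samples,
$$\mathbb E[L_Q\mid\mathbf x_S]=\frac{\mathbb 1\{\widehat P_S=Q'_S\}}{\mathbb P(\widehat P_S=Q'_S)}\le(n+1)^{O(1)}e^{nD_S(Q)}.$$
Now apply Lemma 2 with $\omega=Q$. ∎

## IV. Error Probability for Structure Learning

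The polynomial factors in Theorem 3 matter when the edges are so weak that $n$ is a power of $d$. For Chow–Liu we can remove these factors, and also the enlargement of $\mathcal F$. Write $\Phi_m(t):=\Phi_m(t;\mathcal F_T)$.

**Theorem 4 (Error Probability in Every Dimension).** For each $\epsilon>0$ there is $m_1(\epsilon)$ with the following property. For every $m\ge m_1$ there is $C=C(\epsilon,m,k,\alpha)$ such that, for all $d,n$ and every $\alpha$-positive tree distribution,
$$\big|-\log\mathbb P(\mathcal A_n)-\Phi_m(n)\big|\le\epsilon\big(\Phi_m(n)+\log d\big)+C.$$
For $n\ge C$, the same estimate holds for the error probability of Chow–Liu under any rule for breaking ties.

*Proof:* (Sketch) Inequality (2) replaces type counting. In the other direction, each $Q$ is moved slightly into the interior of the error set, and Lemma 2 is applied to truncated likelihood ratios. See Appendix B. ∎

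For fixed $d$, take $m\ge d$. Then $\Phi_m(n)=nK_P$, and we recover the exponent of [1, Thm. 5]. In general, define
$$N_m(P,\delta):=\inf\{t:\Phi_m(t)\ge\log(1/\delta)\}.$$

**Corollary 5 (Exact Sample Complexity).** Given $c,\epsilon\in(0,1)$, there are $m=m(c,\epsilon)$ and $\delta_0=\delta_0(c,\epsilon,k,\alpha)>0$ such that, for every $\alpha$-positive tree distribution and every $\delta\le\min\{\delta_0,d^{-c}\}$,
$$n\ge(1+\epsilon)N_m(P,\delta)\ \Rightarrow\ \mathbb P(\mathcal A_n)\le\delta,\qquad n\le(1-\epsilon)N_m(P,\delta)\ \Rightarrow\ \mathbb P(\mathcal A_n)>\delta.$$

*Proof:* Jensen's inequality gives $\Phi_m(\lambda t)\le\lambda\Phi_m(t)$ for $0\le\lambda\le1$. Hence $\Phi_m(n)\ge(1+\epsilon/2)\log(1/\delta)$ in the first case, and $\Phi_m(n)\le(1-\epsilon/2)\log(1/\delta)$ in the second. Since $\log d\le c^{-1}\log(1/\delta)$, Theorem 4 with accuracy $c\epsilon/10$ proves both claims. ∎

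### Example: Symmetric Star Graph

As in [1], let $T$ be a star with center $1$ and the same fixed positive distribution on every edge.

**Proposition 6 (Exponent of the Star at Rate $R$).** If $n\to\infty$ and $(\log d)/n\to R<\infty$, then
$$-\frac1n\log\mathbb P(\mathcal A_n)\to\min_{Q}\ \max\big\{D_{1}(Q),\ D_{12}(Q)-R,\ D_{13}(Q)-R,\ D_{123}(Q)-2R\big\},$$
where $Q$ ranges over distributions on nodes $1,2,3$ with $I(Q_{12})\le I(Q_{23})$.

*Proof:* Place $Q$ on the center and a uniformly random ordered pair of leaves. Generate the other leaves from the center as under $P$. A fixed set $S$ contains a specified one of the two leaves with probability $O(1/d)$, and both with probability $O(1/d^2)$. So this strategy has value at most $n$ times the displayed maximum, plus $o(n)$. Theorem 4 gives one inequality.

Conversely, a crossover of type $Q$ requires each of the four marginal types to occur somewhere. Take the smallest of the four union bounds and sum over types. ∎

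At $R=0$ the limit is the crossover rate of [1, Prop. 3].

## V. Euclidean Approximations

When all edges are weak, the exponent has a closed form in terms of the sizes of the cuts of $T$.

Root $T$ at a centroid, so that the set $A_e$ of nodes below each edge $e$ has at most $d/2$ elements. The *level* of $e$ is $\lfloor\log_2|A_e|\rfloor$. An edge has at most one child edge of its own level. Hence the edges of each level form maximal downward paths, which we call *strands*.

For a strand $G$ of level $\ell$, put $c_G:=2^\ell d$. Let $A_G^+$ and $A_G^-$ be the sets below its top and bottom edges. Distinct strands of one level have disjoint sets $A_G^+$, so there are at most $d/2^\ell$ of them. For costs $a_e\in[0,\infty]$ and $b\ge0$, define
$$Z_T(a,b):=\sum_G\min\Big\{1,\sum_{e\in G}e^{-a_e}\Big\}\,\min\big\{1,c_Ge^{-b}\big\}.$$
Here $a_e$ will be the cost of weakening the edge $e$, and $b$ the cost of strengthening a non-edge.

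**Lemma 7 (Counting by Strands).**

(a) For some collection of crossovers, let events $E_{e,e'}\subset E_e\cap E_{e'}$ be given. Suppose $E_e$, $E_{e'}$ and $E_{e,e'}$ have probabilities at most $e^{\theta-a_e}$, $e^{\theta-b}$ and $e^{\theta-a_e-b}$, where $\theta\ge0$. Then $\mathbb P(\bigcup E_{e,e'})\le2e^\theta Z_T(a,b)$.

(b) For each strand, let $\mathcal C_G$ consist of at least $c_G/4$ non-edges joining $A_G^-$ to $\mathcal V\setminus A_G^+$. (The set of all such non-edges is this large.) For $e\in G$ with $a_e<\infty$ and $e'\in\mathcal C_G$, let $Q^{e,e'}$ be a distribution. Suppose each $S$ with $|S|\le m$ is declared to *see* at most $J$ node pairs, and
$$nD_S(Q^{e,e'})\le a_e\mathbb 1\{S\text{ sees }e\}+b\,\mathbb 1\{S\text{ sees }e'\}+\theta.$$
Then some strategy on these distributions has value at $n$ at most $\theta+\log\big(1+13J^2(\log_2d)/Z_T(a,b)\big)$.

*Proof:* (a) At most $2c_G$ non-edges have paths through $G$. Put $x=\sum_{e\in G}e^{-a_e}$ and $y=c_Ge^{-b}$. The union over $e\in G$ has probability at most $2e^\theta\min\{1,x,y,xy\}$. This minimum equals $\min\{1,x\}\min\{1,y\}$.

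(b) Choose $G$ with probability proportional to its term in $Z=Z_T(a,b)$. Then choose $e\in G$ with probability proportional to $e^{-a_e}$, and independently choose $e'$ uniformly in $\mathcal C_G$.

A given $e$ has probability at most $e^{-a_e}/Z$. A given $(e,e')$ has probability at most $4e^{-a_e-b}/Z$. A given $e'$ belongs to at most two sets $\mathcal C_G$ on each level, so it has probability at most $8(\log_2d)e^{-b}/Z$. Sum over the pairs seen by $S$. ∎

Put $s_e:=\sqrt{nI(P_e)}$, and define $\Psi\ge0$ by
$$e^{-\Psi}:=\min\Big\{1,\ \max_{y\ge0}Z_T\big(a(y),y^2\big)\Big\},\qquad a_e(y):=(s_e-y)_+^2.$$

**Theorem 8 (Closed Form in the Very Noisy Regime).** For each $\epsilon>0$ there are $\iota>0$ and $C$, depending only on $\epsilon,k,\alpha$, with the following property. If $P$ is $\alpha$-positive and $I(P_e)\le\iota$ for every edge, then for all $d,n$,
$$\big|-\log\mathbb P(\mathcal A_n)-\Psi\big|\le\epsilon(\Psi+\log d)+C.$$

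*Proof:* (Sketch) Near a product distribution, the interactions of distinct node pairs are almost orthogonal. The two costs therefore add, and an inspector detects a change only by holding both nodes of the pair. Lemma 7 then applies in both directions. See Appendix C. ∎

**Corollary 9 (Extremal Shapes).** Fix $k,\alpha$, and let every edge have mutual information $I$. Let $I\to0$, $d\to\infty$ and $nI/\log d\to\kappa\in(0,\infty)$. Then, for every sequence of trees,
$$d^{-E_{\rm star}(\kappa)-o(1)}\le\mathbb P(\mathcal A_n)\le d^{-E_{\rm chain}(\kappa)+o(1)},$$
where $E_{\rm star}(\kappa)=(\kappa/2-2)_+$ and
$$E_{\rm chain}(\kappa)=\begin{cases}0,&\kappa\le(1+\sqrt2)^2,\\ (\sqrt\kappa-\sqrt2)^2-1,&(1+\sqrt2)^2\le\kappa\le8,\\ \kappa/2-3,&\kappa\ge8.\end{cases}$$
Stars attain the first bound and chains attain the second.

*Proof:* Write $s=\sqrt{nI}$. For any tree, the choice $y=s/2$ gives $Z_T\ge\min\{1,(d-1)e^{-s^2/4}\}^2$. For the star, $Z_T\le d^2e^{-a-b}\le d^2e^{-s^2/2}$ for every $y$. These bounds give $E_{\rm star}$.

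Since $\sum_Gc_G\le d^2\log_2d$, every tree satisfies
$$\min\{1,Z_T\}\le(\log_2d)\min\{1,de^{-a}\}\min\{1,d^2e^{-b}\}.$$
A chain has a strand with $|G|\asymp d$ and $c_G\asymp d^2$, so it attains this bound up to a factor $O(\log d)$. Minimizing $((\sqrt\kappa-y)_+^2-1)_++(y^2-2)_+$ over $y$ gives $E_{\rm chain}$. ∎

For fixed $d$, Theorem 8 gives $K_P\sim I/2$ for all these trees, so $K_P$ does not distinguish them to first order. In high dimension their order is the reverse of that in [3], [5]. The reason is that a typical edge of a chain has about $d^2$ competitors, while an edge of a star has about $d$.

## VI. Capacity of Structure Learning

We now allow arbitrary estimators and edges of any fixed strength. Let $W$ be a symmetric stochastic matrix with positive entries, not all equal, whose rows are permutations of one another. Zero-field Ising and Potts models are examples.

Draw $T$ uniformly from the $d^{d-2}$ trees, and give every edge the joint distribution $W/k$. Let $p_n^*$ be the least average error probability of an estimator that knows $W$. Asymptotically, $R=(\log d)/n$ is the entropy of $T$ per observed symbol.

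Let $W_\lambda$ be the stochastic matrix proportional to the entrywise power $W(x,y)^\lambda$. The quantities
$$a_\lambda:=D\big(W_\lambda(x,\cdot)\,\|\,W(x,\cdot)\big),\qquad b_\lambda:=D\big(W_\lambda(x,\cdot)\,\|\,\text{uniform}\big)$$
do not depend on $x$. Let $F$ be the entrywise square root of $W$. Using matrix powers, put
$$K_W:=-\log\max_{j\in\{1,2\}}\tfrac1k\operatorname{tr}(W^jF^2).$$

**Theorem 10 (Reliability Function and Capacity).** If $n\to\infty$ and $(\log d)/n\to R\in(0,\infty)$, then $-\frac1n\log p_n^*\to E(R):=\big(\min\{K_W-R,\ E_{\rm far}(R)\}\big)_+$, where
$$E_{\rm far}(R)=\min_{\lambda,\zeta\in[0,1]}\Big[\big(a_\lambda-\tfrac\zeta2R\big)_++\big(b_\lambda-(1+\zeta)R\big)_+-(1-\zeta)R\Big].$$
Moreover, $E(R)>0$ if and only if $R<C_W$, where
$$C_W=\min\Big\{K_W,\ \min_{\lambda\in[0,1]}\max\Big(a_\lambda,\ \frac{b_\lambda}2,\ \frac{2a_\lambda+b_\lambda}3,\ \frac{2(a_\lambda+b_\lambda)}5\Big)\Big\}.$$
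If $R>C_W$, then $p_n^*\to1$.

*Proof:* (Sketch) The optimal estimator is an MWST, so its error event is $4$-local. Crossovers between nearby nodes give $K_W-R$. For the others, the tree behaves as if it had $d^{1-\zeta}$ strands, each with $d^{\zeta/2}$ edges and $d^{1+\zeta}$ competitors. See Appendix D. ∎

Consider the Ising model with flip probability $\vartheta<1/2$, and put $z=2\sqrt{\vartheta(1-\vartheta)}$. Then $K_W=-\log(1-\vartheta(1-z))$, which is the fixed-$d$ exponent found in [5]. We have $a_\lambda+b_\lambda\ge-\log\frac{1+z}2\ge K_W/(2\vartheta)$. So for $\vartheta\le1/5$ the capacity *equals* the fixed-$d$ error exponent. For weak edges it is smaller: $C_W/K_W\to4/9$ as $\vartheta\to1/2$, by the expansions in the next proof.

**Corollary 11 (Chow–Liu Is Optimal in the Very Noisy Limit).** Let $I$ be the mutual information of $W/k$, and put
$$E_{\rm rand}(\kappa)=\begin{cases}0,&\kappa\le9/2,\\ (\sqrt\kappa-\sqrt2)^2-1/2,&9/2\le\kappa\le8,\\ \kappa/2-5/2,&\kappa\ge8.\end{cases}$$
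As $I\to0$ with $R=I/\kappa$, we have $E(R)/R\to E_{\rm rand}(\kappa)$. In the limit of Corollary 9, the average error probability of Chow–Liu is $d^{-E_{\rm rand}(\kappa)+o(1)}$.

*Proof:* Expanding about the uniform matrix gives $a_\lambda/I\to(1-\lambda)^2$, $b_\lambda/I\to\lambda^2$ and $K_W/I\to1/2$. With $y=\lambda\sqrt\kappa$,
$$\frac{E_{\rm far}(R)}R\to\min_{y,\zeta}\Big[\big((\sqrt\kappa-y)^2-\tfrac\zeta2\big)_++(y^2-1-\zeta)_+-1+\zeta\Big].$$
By Theorem 8 and Lemma 14 in Appendix D, the positive part of this minimum is also the exponent of Chow–Liu.

To evaluate it for $\kappa\ge9/2$, drop the first positive part and minimize over $\zeta$. This gives the lower bound $(\sqrt\kappa-y)^2-1+\max\{0,\frac{y^2-1}2,y^2-\frac32\}$. It is least at $y=\max\{\sqrt2,\sqrt\kappa/2\}$, where it equals $E_{\rm rand}(\kappa)$ and is attained by $\zeta=1$. Smaller $\kappa$ follow by monotonicity. Finally, $(\kappa/2-1)_+\ge E_{\rm rand}(\kappa)$, so the term $K_W-R$ has no effect. ∎

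## VII. Extensions to Non-Tree Distributions

**Theorem 12 (Bounded Treewidth).** Let $P$ factorize on a graph of treewidth at most $w$. Then Theorem 3 holds, with constants that also depend on $w$. If $P$ satisfies (1), then Theorem 4 holds as well, for any tree $T$ on at least three of the nodes and for Chow–Liu run on those nodes.

*Proof:* Take a tree decomposition with at most $d$ bags, and assign each node to a bag containing it. Apply Lemma 1 to the tree of bags, and replace each set of bags by its union. Separation of bags implies separation of their unions in the graph. So Lemma 1 holds for the graph with $m_0$ multiplied by $w+1$, and Lemma 2 follows. The proofs of Theorems 3 and 4 use nothing else about $P$ except (1). ∎

This covers noisy observations and hidden nodes, with $d$ counting all nodes. It also covers the learning of a unique optimal tree projection, as in [1, Sec. VII].

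**Example (Some Structure Is Needed).** Index $d=2^K$ nodes by $z\in\{\pm1\}^K$. Let $x_z=z_j\xi$, where $j$ is uniform on $\{1,\dots,K\}$ and $\xi$ is an independent fair sign. Let $\mathcal F$ be the $1$-local set on which some $x_z$ has mean at least $\rho$. Take $\rho$ to be a small constant and $n=\lfloor0.8K/\rho^2\rfloor$.

Choose $z$ uniformly, and let $Q$ give $\xi$ the conditional mean $\rho z_j$. A set $S$ splits the indices $j$ into at most $2^m$ classes $c$, according to $(z'_j)_{z'\in S}$. By data processing, $nD_S(Q)\le0.45\sum_c|c|^{-1}(\sum_{j\in c}z_j)^2$. The sums are independent and sub-Gaussian, so $\Phi_m(n;\mathcal F)\le2^m\log\sqrt{10}$ for every $K$.

However, by the central limit theorem, the largest empirical mean has expectation close to $\sqrt{2K/(\pi n)}<0.9\rho$ for large $K$. By McDiarmid's inequality it exceeds $0.95\rho$ with probability at most $d^{-c}$, for some constant $c>0$. So the lower bound of Theorem 3 fails for this distribution.

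## VIII. Conclusion, Extensions and Open Problems

For Markov trees, a game on boundedly many nodes determines the probability of any local type event up to the factors in Theorem 3. This yields the leading constant of the Chow–Liu sample complexity for each distribution, a closed form for weak edges, and a coding theorem for symmetric channels.

Our results leave three questions open. Theorem 4 does not distinguish between error probabilities that are all $d^{-o(1)}$, so a threshold at constant error level is proved only in Theorem 10. It would be useful to remove $\alpha$-positivity from Theorem 4. Finally, Theorem 10 concerns symmetric channels and the uniform prior, and we do not have a comparable formula for optimal estimators of general models.

## Appendix A: Proof of Lemma 1

Put $M=\lceil2r/\epsilon\rceil$ and $q=\lceil d^{1/M}\rceil$. For a connected node set $Y$, let $\partial Y$ be its set of neighbors outside $Y$. Call $Y$ a *piece* if $|\partial Y|\le2$.

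*Step 1: Splitting a piece.* Root $Y$. Repeatedly mark a deepest node whose remaining subtree has at least $|Y|/q$ nodes, and delete that subtree. Between $1$ and $q$ nodes are marked. Removing the marked nodes from $Y$ leaves components of size less than $|Y|/q$.

Consider the smallest subtree containing the marked nodes and $\partial Y$. It has at most $q+2$ leaves, so it has at most $q$ nodes of degree three or more, and these lie in $Y$. Let $N(Y)$ consist of these branch nodes and the marked nodes. Then $|N(Y)|\le2q$.

Each component $Y'$ of $Y\setminus N(Y)$ has $\partial Y'\subset N(Y)\cup\partial Y$. If $Y'$ had three neighbors, their median would be a branch node lying in $Y'$, which is impossible. So $Y'$ is a piece.

*Step 2: The sets $B(\tau)$.* Split recursively, starting from the whole tree. From now on, "piece" means one produced in this way. A node $v$ lies in a chain of pieces $Y_0\supset\dots\supset Y_j$ with $v\in N(Y_j)$. Since sizes drop by a factor greater than $q$, we have $j<M$. Put
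$$B(v)=\{v\}\cup\partial Y_1\cup\dots\cup\partial Y_j,\qquad B(\tau)=\bigcup_{v\in\tau}B(v).$$
Then $|B(\tau)|\le m_0:=2rM$.

*Step 3: Separation.* Fix $\tau'$. Let $U$ be the union of $N(Y)$ over the pieces $Y$ that meet $\tau'$, of which there are at most $rM$. Then $B(\tau')\subset U$. Let $\mathcal S(\tau')$ be the family of all sets $B(\tau)\cap U$.

Take $v\in\tau$, with its chain of pieces. If all of them meet $\tau'$, then $B(v)\subset U$. Otherwise, let $Y_i$ be the first that does not. Then $Y_i\cap U=\emptyset$, and
$$B(v)\cap U=\partial Y_1\cup\dots\cup\partial Y_i,\qquad B(v)\setminus U\subset Y_i.$$
Every path from $Y_i$ to $U$ meets $\partial Y_i$. Hence $B(\tau)\cap U$ meets every path from $B(\tau)$ to $B(\tau')$.

*Step 4: Counting.* In the first case above, $B(v)\cap U$ is determined by the node $v\in U$. In the second, it is determined by $Y_{i-1}$ and by one or two nodes of $N(Y_{i-1})\cup\partial Y_{i-1}$. There are at most $rM(2q+(2q+2)^2)\le18rMq^2$ possibilities in all. So $|\mathcal S(\tau')|\le(72rM)^rd^{2r/M}\le C_0d^\epsilon$. ∎

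## Appendix B: Proof of Theorem 4

Assume $\epsilon<1$ and $m\ge m_0(4,\epsilon)$. We prove the estimate with $2\epsilon$ in place of $\epsilon$, which suffices. Put $\varphi=\Phi_m(n)$.

*Step 1: Trimming.* Suppose a strategy has value at most $z$ at $t$. By Markov's inequality, with probability at least $1/2$ it chooses a $Q$ with
$$tD_S(Q)\le z+\log(2d^m)\quad\text{for all }|S|\le m.\tag{3}$$
Conditioning on (3) raises the value by at most $\log2$.

*Step 2: Upper bound on the probability.* Let $\eta=\epsilon/(2m)$. By (2), the law of $\widehat P$ given $\mathcal A_n$ has value at most $z=-\log\mathbb P(\mathcal A_n)+k^m\log(1/\eta)$ at $t=(1-\eta)n$. Trim it, and use (3) to pass from $t$ to $n$. This gives
$$\varphi\le z+\log2+\tfrac\eta{1-\eta}\big(z+\log(2d^m)\big)\le-(1+\epsilon)\log\mathbb P(\mathcal A_n)+\epsilon\log d+C.$$

*Step 3: Scale for the lower bound.* Let $n_0$ be a constant chosen in Step 6. A node whose samples are all equal forces $\mathcal A_n$, so $\mathbb P(\mathcal A_n)\ge\alpha^{n_0}$ when $n<n_0$. Assume $n\ge n_0$, and put
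$$\Lambda=\max\{\varphi+\log d,\ n_0\},\qquad\sigma=\min\{1,\sqrt{\Lambda/n}\}.$$
Then $n_0\le n\sigma^2\le\Lambda$.

By Step 1 there is a strategy of value at most $\varphi+2$ on whose support $nD_S(Q)\le(m+2)\Lambda$ for all $|S|\le m$. Fix $Q$ in its support and a crossover $(e,e')$ with $I(Q_e)\le I(Q_{e'})$. Write $e'=(u,v)$ and $B=B(e\cup e')$, and regard $Q$ as a distribution on $\mathcal X^B$.

Pinsker's inequality gives $\|Q-P_B\|_1\le C_1\sigma$, where $C_1=\sqrt{2(m+2)}$. Put $\sigma_0=\alpha^m/(2C_1+4)$. If $\sigma<\sigma_0$, every vector within $2\sigma$ of $Q$ has entries at least $\alpha^m/2$.

*Step 4: Continuity.* There is a constant $\beta\in(0,1)$ such that
$$\|\widetilde Q-Q\|_1\le2\beta\sigma\ \Longrightarrow\ D_S(\widetilde Q)\le D_S(Q)+\epsilon\sigma^2\quad\text{for all }S\subset B.\tag{4}$$
For $\sigma\ge\sigma_0$ this is uniform continuity, using (1). For $\sigma<\sigma_0$, the gradient $\log(\,\cdot\,/P_S)$ is $O(\sigma)$ along the segment from $Q_S$ to $\widetilde Q_S$. The change is then $O(\beta\sigma^2)$.

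*Step 5: A margin.* We claim that there are a constant $\gamma\in(0,\beta]$ and a distribution $Q'$ with $\|Q'-Q\|_1\le\beta\sigma$ such that
$$\|\widetilde Q-Q'\|_1\le\gamma\sigma\ \Longrightarrow\ I(\widetilde Q_e)<I(\widetilde Q_{e'}).\tag{5}$$
We use the following observation. Adding a function of $(x_u,x_v)$ with zero row and column sums changes neither the marginal on $e$ nor any node marginal.

Suppose first that $\sigma\ge\sigma_0$. The open set $\{I(Q_e)<I(Q_{e'})\}$ is dense in the compact set $\{I(Q_e)\le I(Q_{e'})\}$, as the following two cases show.

- If $I(Q_{e'})>0$, then with small probability resample a node of $e\setminus e'$ independently from its marginal. By convexity this multiplies $I(Q_e)$ by a factor less than one, and it leaves $Q_{e'}$ unchanged.
- If both informations vanish, add a little independent noise to every node. This keeps them zero and makes $Q$ positive. Then add a small nonzero function of the kind just described.

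So the compact set has a finite $\beta\sigma_0$-net inside the open set. Up to relabeling there are finitely many triples $(B,e,e')$. The claim follows in this case.

Now suppose $\sigma<\sigma_0$. Write $Q_{e'}=Q_uQ_v+t_0g$, where $t_0\ge0$, $\|g\|_1=1$, and $g$ has zero row and column sums. Let $Q'=Q+\beta\sigma g(x_u,x_v)/k^{|B|-2}$ and $t_1=t_0+\beta\sigma$.

The function $\psi(t)=I(Q_uQ_v+tg)$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi(t)=O(t^2)$. By Cauchy–Schwarz, $\psi''\ge\|g\|_1^2=1$. Hence, for a constant $c>0$,
$$\sqrt{I(Q'_{e'})}-\sqrt{I(Q'_e)}\ge\sqrt{\psi(t_1)}-\sqrt{\psi(t_0)}\ge\frac{t_1^2-t_0^2}{4\sqrt{\psi(t_1)}}\ge c\beta\sigma.$$
On pair distributions bounded below, the gradient of $I$ is the information density, which is $O(\sqrt I)$ by Pinsker's inequality. So $\sqrt I$ is Lipschitz there, and (5) follows.

*Step 6: Second moment.* Let
$$L_Q=\mathbb 1\{\|\widehat P_B-Q'\|_1\le\gamma\sigma\}\,\frac{(Q')^n(\mathbf x_B)}{P_B^n(\mathbf x_B)}.$$
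By (5), $L_Q$ vanishes unless there is a strict crossover, which is an error under every tie-breaking rule. By Chebyshev's inequality, $1\ge\mathbb EL_Q\ge1-k^m/(n\gamma^2\sigma^2)$. This is at least $1/2$ for $n_0=2k^m/\gamma^2$. Note that $\gamma$ does not depend on $n_0$.

For $S\subset B$, the conditional expectation $\mathbb E[L_Q\mid\mathbf x_S]$ vanishes unless $\mathbf x_S$ extends to some $\mathbf x_B$ with $\|\widehat P_B-Q'\|_1\le\gamma\sigma$. In that case, by (4),
$$\mathbb E[L_Q\mid\mathbf x_S]\le\frac{(Q'_S)^n(\mathbf x_S)}{P_S^n(\mathbf x_S)}\le e^{nD_S(\widehat P)}\le e^{nD_S(Q)+\epsilon\Lambda}.$$
Lemma 2 applies with $H=e^{\varphi+2+\epsilon\Lambda}$. So a strict crossover has probability at least $\exp(-\varphi-2\epsilon(\varphi+\log d)-C)$. ∎

## Appendix C: Proof of Theorem 8

Fix $m$ as in Theorem 4 and a small $\eta>0$. Here $o(1)$ refers to $\iota\to0$ and is uniform in $P,d,n$. Put $\Lambda=\Psi+\log d$.

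Let $\pi$ be the product of the node marginals of $P$, and use the norm of $L^2(\pi)$. Call a function of a node pair *centered* if it has $\pi$-mean zero in each variable separately. Centered functions of distinct pairs are orthogonal.

*Step 1: Preliminaries.* Each transition probability is within $O(\sqrt\iota)$ of the corresponding marginal. Hence $P_S=\pi_S(1+O(\sqrt\iota))$ for $|S|\le m+4$.

For a pair $p$, put $\Delta_p=P_p/\pi_p-1$. This function is centered, and $I(P_p)=(\frac12+o(1))\|\Delta_p\|^2$. Viewed as operators, the kernels $\Delta$ multiply along paths, and each edge has norm $O(\sqrt\iota)$. Thus every crossover satisfies
$$I(P_{e'})=o(1)\,I(P_e).\tag{6}$$

*Step 2: Costs add.* Let $x,x'\in[0,\sqrt\iota]$. Suppose $\sqrt{I(Q_e)}$ and $\sqrt{I(Q_{e'})}$ differ from their values under $P$ by at least $x$ and $x'$. We claim that
$$D_e(Q)\ge(1-o(1))x^2,\qquad D_{e'}(Q)\ge(1-o(1))x'^2,\qquad D_{e\cup e'}(Q)\ge(1-o(1))(x^2+x'^2).\tag{7}$$

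Let $\tau$ be any of the three node sets. We may assume $D_\tau(Q)\le2\iota$. Write $Q_\tau=P_\tau+\pi_\tau f$. Then $\|f\|=O(\sqrt\iota)$ and $D_\tau(Q)=(\frac12+o(1))\|f\|^2$.

For a pair $p=(i,j)$ in $\tau$, let $f_p$ be the projection of $f$ on the centered functions of $p$. Along the segment $Q^t=P_\tau+t\pi_\tau f$, the function $\delta=(Q^t_p-Q^t_iQ^t_j)/\pi_p$ is centered. The information density of $Q^t_p$ is $\delta+o(\|\delta\|)$, and $I(Q_p^t)=(\frac12+o(1))\|\delta\|^2$. Hence, wherever $I(Q^t_p)>0$,
$$\Big|\frac{d}{dt}\sqrt{I(Q_p^t)}\Big|\le\frac{\|f_p\|+o(\|f\|)}{\sqrt2}.$$
Integrating over $t$ and using orthogonality proves (7).

*Step 3: Upper bound on the probability.* We may assume $\Psi>0$. For any pair, write $s_p=\sqrt{nI(P_p)}$ and $\hat s_p=\sqrt{nI(\widehat P_p)}$. Suppose $\hat s_{e'}\ge\hat s_e$ for a crossover $(e,e')$.

First let $s_e^2>40\Lambda$. Either $\hat s_e\le s_e/2$ or $\hat s_{e'}\ge s_e/2$. So (6) and (7) give $nD_{e\cup e'}(\widehat P)\ge8\Lambda$. By (2), all such crossovers together have probability $O(d^3e^{-4\Lambda})=O(e^{-\Psi})$.

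Otherwise, let $y=\lfloor\min\{\hat s_e,s_e\}\rfloor\le\sqrt{40\Lambda}$. Apply (7) with $\sqrt n\,x=(s_e-y-1)_+$ and $\sqrt n\,x'=(y-s_{e'})_+$. Up to an additive error $o(\Lambda)+O(\sqrt\Lambda)$, it gives
$$nD_e(\widehat P)\ge a_e(y),\qquad nD_{e'}(\widehat P)\ge y^2,\qquad nD_{e\cup e'}(\widehat P)\ge a_e(y)+y^2.$$
For fixed $y$, let $E_e$ and $E_{e'}$ be the first two events, and let $E_{e,e'}$ be the intersection of all three. By (2), Lemma 7(a) applies with $\theta=(80\eta+o(1))\Lambda+O(\sqrt\Lambda)+k^4\log(1/\eta)$. Summing over $y$ gives probability $O(\sqrt\Lambda)\,e^{\theta-\Psi}$. This is the required bound once $\eta$ and $\iota$ are small.

*Step 4: Lower bound on the probability.* Take a maximizer $y\le\max_es_e$ in the definition of $\Psi$. Since $e^{-\Psi}\le Z_T\le d^3e^{-y^2}$, we have $y^2\le3\Lambda$. Reset $a_e$ to $\infty$ whenever $a_e(y)>3\Lambda$. This lowers $Z_T$ by at most $de^{-3\Lambda}\le e^{-\Psi}/9$. The remaining edges satisfy $(y+s_e)^2\le27\Lambda$.

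For a crossover $(e,e')$ with $e$ such an edge, put $\lambda=\min\{1,y/s_e\}$. Choose a centered function $g$ of $e'$ with $\sqrt{n/2}\,\|g\|=y+\eta(y+s_e)$. Define
$$h=-(1-\lambda)\Delta_e+g,\qquad Q=P\cdot(1+h-\mathbb E_Ph).$$
Since $\|h\|=O(\sqrt\iota)$, this is a distribution. Apply Step 1 on $S\cup e\cup e'$ and marginalize. For $|S|\le m$ we get
$$\frac{Q_S-P_S}{\pi_S}=-(1-\lambda)\Delta_e\mathbb 1\{e\subset S\}+g\,\mathbb 1\{e'\subset S\}+o(\|h\|).$$

Taking $S=e$ and $S=e'$, and using (6), gives
$$\sqrt{nI(Q_e)}\le y+o(y+s_e),\qquad\sqrt{nI(Q_{e'})}\ge y+(\eta-o(1))(y+s_e).$$
So $Q\in\mathcal F_T$ for small $\iota$. For general $S$, orthogonality gives
$$nD_S(Q)\le a_e(y)\mathbb 1\{e\subset S\}+y^2\mathbb 1\{e'\subset S\}+(81\eta+o(1))\Lambda.$$
Lemma 7(b) with $J=m^2$ now yields $\Phi_m(n)\le\Psi+(81\eta+o(1))\Lambda+\log\log d+O(1)$. Theorem 4 completes the proof. ∎

## Appendix D: Proof of Theorem 10

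We begin with two lemmas.

**Lemma 13 (Mixing).** Consider tree distributions with uniform node marginals and all transition probabilities at least $w_{\min}:=\min_{x,y}W(x,y)$. For each $j$ and $\eta>0$ there is $L$ with the following property. If node sets $Y,Y'$ have at most $j$ nodes in total and are at distance at least $L$, then $P_{Y\cup Y'}$ is within a factor $e^{\pm\eta}$ of $P_Y\times P_{Y'}$.

*Proof:* Each edge, in either direction, can be simulated so that it outputs a fresh uniform letter with probability $kw_{\min}$. Consider an edge at distance at least $\ell$ from $Y\cup Y'$, and generate the variables outward from it. Except with probability $j(1-kw_{\min})^\ell$, each path from this edge to $Y\cup Y'$ contains a fresh letter. So replacing its channel by the uniform one changes $P_{Y\cup Y'}$ by at most this amount in total variation.

Each of the at most $j^2$ paths from $Y$ to $Y'$ contains an edge at distance at least $L/2-2$ from $Y\cup Y'$. Replacing these edges in turn makes $Y$ and $Y'$ independent. All probabilities on $j$ nodes are at least $w_{\min}^j$, which turns the additive estimate into a multiplicative one. ∎

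**Lemma 14 (Random Trees).** A uniform tree has maximum degree at most $\log^2d$, except with probability $d^{-\omega(1)}$. For equal edge costs $a$, put
$$z_\zeta=d^{1-\zeta}\min\{1,d^{\zeta/2}e^{-a}\}\min\{1,d^{1+\zeta}e^{-b}\}.$$
Then $\mathbb EZ_T(a,b)\le d^{o(1)}\max_{\zeta\in[0,1]}z_\zeta$. For each fixed $\zeta\in(0,1)$, we have $Z_T(a,b)\ge d^{-o(1)}z_\zeta$ with probability tending to one.

*Proof:* By the Prüfer code, each degree is $1+\mathrm{Bin}(d-2,1/d)$. This gives the first claim.

By Cayley's and Stirling's formulas, the expected number of sets of $j\le d/2$ nodes that are cut off by one edge is
$$\binom dj\frac{j^{j-1}(d-j)^{d-j-1}}{d^{d-2}}\asymp d\,j^{-3/2}.\tag{8}$$
So the number $N_\ell$ of edges of level $\ell$ has mean $O(d2^{-\ell/2})$. Level $\ell$ contributes at most $\min\{d2^{-\ell},N_\ell e^{-a}\}\min\{1,2^\ell de^{-b}\}$ to $Z_T$. Jensen's inequality gives the upper bound.

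Now let $\ell=\lfloor\zeta\log_2d\rfloor$. A set of $j$ nodes cut off by an edge carries a uniform rooted tree. In such a tree the expected number of nodes at depth at least $h$ is $j\prod_{i=1}^h(1-i/j)\le je^{-h^2/(2j)}$ [20]. So, except with probability $d^{-\omega(1)}$, every strand of level $\ell$ has at most $h:=\lceil2^{\ell/2}\log d\rceil$ edges.

For $j=o(d)$, the left side of (8) is $(1+o(1))dp_j$, where $p_j=j^{j-1}e^{-j}/j!$. The expected number of ordered pairs of disjoint such sets, of sizes $j,j'=o(d)$, is
$$\frac{d!\;j^{j-1}j'^{\,j'-1}(d-j-j')^{d-j-j'}}{j!\,j'!\,(d-j-j')!\;d^{d-2}}=(1+o(1))d^2p_jp_{j'}.$$
Nested pairs of level $\ell$ lie in one strand, so they contribute at most $h\,\mathbb EN_\ell+o(1)$ to $\mathbb EN_\ell^2$. Since $h=o(\mathbb EN_\ell)$, Chebyshev's inequality gives $N_\ell\asymp d2^{-\ell/2}$ with probability tending to one. Summing over the strands of level $\ell$,
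$$\sum_G\min\{1,|G|e^{-a}\}\ge(N_\ell/h)\min\{1,he^{-a}\}.$$
This gives the lower bound. ∎

*Proof of Theorem 10:* Put $w_p(Q)=\mathbb E_{Q_p}\log(kW)$ for each pair $p$, and let $\widehat w_p=w_p(\widehat P)$. The likelihood of a tree is proportional to $\exp(n\sum_e\widehat w_e)$. So an optimal estimator outputs an MWST for these weights. Let $\Gamma$ be the maximum of $\widehat w_{e'}-\widehat w_e$ over all crossovers. Then
$$\mathbb E_T\mathbb P(\Gamma>0)\le p_n^*\le\mathbb E_T\mathbb P(\Gamma\ge0).$$

Let $t_\lambda$ be the mean of $\log(kW)$ under $W_\lambda/k$. It increases strictly with $\lambda$. In Steps 1–4, $T$ is any tree of maximum degree at most $\log^2d$, and all estimates are uniform in $T$. Balls of fixed radius then have $d^{o(1)}$ nodes. We take $L$ from Lemma 13 with $j=m+4$.

*Step 1: Short crossovers, upper bound.* Let the ends of $e'$ be at distances $i,j$ from the corresponding ends of $e$. For one sample, put $X=\log\big(W(x_{e'})/W(x_e)\big)$. In an orthonormal eigenbasis of $W$, with eigenvalues $\nu_p\in[-1,1]$,
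$$\mathbb Ee^{X/2}=\tfrac1k\operatorname{tr}(FW^iFW^j)=\tfrac1k\sum_{p,q}F_{pq}^2\,\nu_p^i\nu_q^j.$$
If $i+j\ge2$, then $\nu_p^i\nu_q^j$ is at most $\nu_p^2$, $\nu_q^2$ or their average, according as $i\ge2$, $j\ge2$ or $i=j=1$. Hence $\mathbb Ee^{X/2}\le e^{-K_W}$ for every crossover.

By the Chernoff and union bounds, crossovers with paths of length at most $2L$ have total probability at most $d^{1+o(1)}e^{-nK_W}$. Also $K_W>0$, because $\operatorname{tr}F^2=k$, the matrix $F$ is not constant, and the nontrivial eigenvalues of $W$ have modulus less than one.

*Step 2: Long crossovers, upper bound.* In a longer crossover, one end of $e'$ is at distance at least $L$ from the other nodes involved. At the cost of a factor $e^{\eta n}$, we may take its samples to be uniform and independent of theirs. Since the rows of $W$ are permutations of one another, $\widehat w_e$ and $\widehat w_{e'}$ then become independent.

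Define $\lambda\in[0,1]$ by letting $t_\lambda$ be $\widehat w_e$ clipped to $[t_0,t_1]$. It takes polynomially many values in $n$. The crossover implies both $E_e=\{\widehat w_e\le t_\lambda\}$ and $E_{e'}=\{\widehat w_{e'}\ge t_\lambda\}$, where we replace $E_e$ by the sure event if $\lambda=1$, and $E_{e'}$ by the sure event if $\lambda=0$. Their Chernoff exponents are $a_\lambda$ and $b_\lambda$. Lemma 7(a) and Step 1 give
$$\mathbb P(\Gamma\ge0)\le d^{1+o(1)}e^{-nK_W}+2e^{\eta n}\sum_\lambda Z_T(na_\lambda,nb_\lambda).\tag{9}$$

*Step 3: Short crossovers, lower bound.* Let $j\in\{1,2\}$ attain $K_W$. Choose a node $v$ uniformly, and a path of $j+1$ edges starting at $v$. Such a path exists for large $d$. Let $e$ be its first edge and let $e'$ join its ends.

Put $Q\propto Pe^{\rho X}$. At $\rho=1/2$, the law of the three nodes is symmetric under exchanging the two nodes other than $v$. Hence $\mathbb E_QX=0$ and $D(Q\|P)=K_W$. Given $K'>K_W$, take $\rho$ slightly larger, so that $\mathbb E_QX=2\gamma>0$ and $D(Q\|P)\le K'$.

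By Lemma 13, $D_S(Q)\le\eta$ unless $v$ is within distance $L+3$ of $S$. So this strategy has value at most $\log(e^{\eta n}+d^{-1+o(1)}e^{nK'})$. Apply Theorem 3 to the $4$-local set on which some crossover has $w_{e'}-w_e\ge2\gamma$. Since $\epsilon$ and $\eta$ are arbitrary,
$$\mathbb P(\Gamma\ge\gamma)\ge e^{-o(n)}\min\{1,de^{-nK'}\}.\tag{10}$$

*Step 4: Long crossovers, lower bound.* Fix $\lambda\in[0,1]$ and $\lambda'>\lambda$. Let $\mathcal C_G$ consist of the pairs $(u,v)$ with $u\in A_G^-$ and with $v\notin A_G^+$ at distance at least $L$ from $G$. For large $d$ there are at least $c_G/4$ of them.

Given $e\in G$ and $e'=(u,v)\in\mathcal C_G$, let $\bar P$ be $P$ with the channel on $e$ replaced by $W_\lambda$. The entries of $W_\lambda$ are at least $w_{\min}$, so Lemma 13 applies to $\bar P$. Put
$$Q\propto\bar P\cdot kW_{\lambda'}(x_u,x_v).$$
Up to factors $e^{O(\eta)}$, the normalizing constant is $1$, $Q_e=W_\lambda/k$ and $Q_{e'}=W_{\lambda'}/k$. For small $\eta$ it follows that $w_{e'}(Q)-w_e(Q)\ge2\gamma:=(t_{\lambda'}-t_\lambda)/2$. It also follows that
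$$D(\bar P\|P)=a_\lambda,\qquad D(Q\|\bar P)=b_{\lambda'}+O(\eta),\qquad D(Q\|P)=a_\lambda+b_{\lambda'}+O(\eta).$$

Say that $S$ sees a pair if both of its nodes are within distance $L$ of $S$. If $S$ does not see $e$, then $\bar P_S=e^{O(\eta)}P_S$ by Lemma 13. If $S$ does not see $e'$, then averaging over the distant end of $e'$ gives $Q_S=e^{O(\eta)}\bar P_S$. With data processing, all four cases give
$$D_S(Q)\le a_\lambda\mathbb 1\{S\text{ sees }e\}+b_{\lambda'}\mathbb 1\{S\text{ sees }e'\}+O(\eta).$$
Lemma 7(b), with $J=d^{o(1)}$, and Theorem 3 now give
$$\mathbb P(\Gamma\ge\gamma)\ge e^{-o(n)}\min\{1,Z_T(na_\lambda,nb_{\lambda'})\}.\tag{11}$$

*Step 5: The exponent and the capacity.* Average (9)–(11) over $T$, using Lemma 14. Letting $\eta\downarrow0$, $K'\downarrow K_W$ and $\lambda'\downarrow\lambda$ gives the exponent $E(R)$. The endpoints $\zeta=0,1$ follow by continuity.

The bracket in $E_{\rm far}(R)$ is nonpositive exactly when
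$$a_\lambda\le(1-\zeta/2)R,\qquad b_\lambda\le2R,\qquad a_\lambda+b_\lambda\le(2+\zeta/2)R.\tag{12}$$
Some $\zeta\in[0,1]$ satisfies (12) exactly when
$$a_\lambda\le R,\qquad b_\lambda\le2R,\qquad 2a_\lambda+b_\lambda\le3R,\qquad a_\lambda+b_\lambda\le5R/2.$$
This is the formula for $C_W$.

*Step 6: Strong converse.* Let $R>C_W$. Then either we can take $K'<R$ in (10), or (12) holds for some $\zeta\in(0,1)$ with $b_{\lambda'}$ in place of $b_\lambda$, for some $\lambda'>\lambda$. In both cases there is a fixed $\gamma>0$ such that $\mathbb P(\Gamma\ge\gamma)\ge e^{-o(n)}$ for all but a vanishing fraction of trees.

Changing one sample changes $\Gamma$ by $O(1/n)$. For these trees, McDiarmid's inequality therefore forces $\mathbb E\Gamma\ge\gamma-o(1)$. A second application gives $\mathbb P(\Gamma>0)\to1$. Hence $p_n^*\to1$. ∎
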